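# Fast Exact Beam Search via Asynchronous Speculation

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding looks like a poor match for wide beam search, since a step is saved only if all $w$ hypotheses were guessed. We show that width helps once hypotheses may advance at different rates. For long outputs and i.i.d. next-token distributions, we determine the optimal trade-off between serial calls and arithmetic operations as $w\to\infty$. With $w^a$ times the operations of standard beam search, the best possible number of steps per target call is

$$(1+o(1))\,\frac{\log w}{\Delta\, I(a)},\qquad I(a)=\int_0^1\frac{2\sin^2(\pi x)}{x+a}\,dx,$$

where $\Delta$ measures the error of the approximation model. As $a\to0$, the coefficient $1/I(a)$ tends to $0.410\ldots$, while that of the existing whole-beam scheme tends to zero. We also obtain an unbounded speedup with only $1+o(1)$ times the operations and *no approximation model*. Our outputs are always identical to those of beam search.

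## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) lets a cheap approximation model guess several tokens, which a large target model checks in one parallel call. Serial calls are saved, and the operations spent on wrong guesses are lost.

Leviathan et al. (2023, Appendix A.4) sketch an extension to beam search and leave its analysis open. The approximation model runs a wider beam, and a step is accepted if that beam contains the target's entire beam. One missing hypothesis ends the round. With this rule and a fixed draft width, Lin et al. (2024) observe that fewer steps are accepted as the target's beam widens.

*Is a wider beam really harder to speculate?* We find that it is easier. Most hypotheses lie near the cutoff and soon have no descendants in the beam. They consume most of the operations, but can be filled in late. The lineage that survives spends its time far above the cutoff, where hypotheses are so few that each can afford a large draft tree.

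This picture suggests the formula in the abstract. In suitable units, about $w^{1-x}$ hypotheses lie at height $x\log w$ above the cutoff. Each can be given $w^{x+a}$ guesses, which carry it $(x+a)\log w/\Delta$ steps. Along the surviving lineage, $x$ has density $2\sin^2(\pi x)$. We turn this picture into an algorithm and a matching lower bound.

Our contributions are: (1) the asymptotically optimal speedup among all exact decoders, at every polynomial operations budget (Theorem 3.6), (2) a separation from whole-beam verification (Theorem 3.8), and (3) a decoder with unbounded speedup and vanishing overhead that uses only the target (Theorem 3.9).

## 2 Speculative Beam Search

### 2.1 Overview

The prefixes over a vocabulary of size $V\ge2$ form a tree. At a node $v$, the target $M_p$ and the approximation model $M_q$ give next-token distributions $p_v$ and $q_v$. Beam search starts from $B_0=\{\text{root}\}$. The beam $B_{t+1}$ consists of the $w$ children of $B_t$ with the highest target likelihood, or all of them if there are fewer. Ties are broken in a fixed order.

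**Definition 2.1.** A *decoder* works in rounds. In a round it selects new nodes one at a time, each being the root or a child of a node already selected. It sees $q_v$ upon selecting $v$. One *call* to $M_p$ then evaluates all nodes selected in the round, revealing their $p_v$. The decoder is *exact* if, given $n$, it always outputs $B_n$. If it makes $N_n$ calls and selects $W_n$ nodes, its *speedup* and *operations factor* are

$$\liminf_{n\to\infty}\frac{n}{E N_n}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{E W_n}{wn}.$$

Both equal $1$ for standard beam search. Only target calls count toward time, as in the negligible-cost regime of Leviathan et al. They also charge a fraction $\hat c$ of a target evaluation's operations for each drafted node. For fixed $\hat c>0$, our requirement that every drafted node be evaluated changes the operations count by at most a constant factor.

### 2.2 Standardized Scores

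We assume that the *labels* $(p_v,q_v)$ are i.i.d. copies of a pair $(p,q)$ with a known law. We also assume that each $p(x)$ is bounded away from zero and has no atoms, and that $p$ is not a function of $q$. A constant $q$ is allowed. These assumptions affect only the cost of our decoders, never their exactness.

Let $\psi(\lambda)=\log E\sum_xp(x)^\lambda$. The quantity $\lambda\psi'(\lambda)-\psi(\lambda)+\log V$ is the relative entropy of an exponential tilt of an atomless law, so it increases continuously from $0$ to $\infty$. Fix the unique $\lambda>0$ with $\lambda\psi'(\lambda)=\psi(\lambda)$, and set

$$X(x)=\lambda\log p(x)-\psi(\lambda),\qquad Y(x)=\log E\big[e^{X(x)}\mid q\big].$$

Each edge now carries a pair $(X,Y)$, with $|X|,|Y|\le b$ for a constant $b$. The *score* $S(v)$ is the sum of $X$ along the path to $v$. At each depth, scores rank nodes exactly as likelihoods do. For $v$ equal to or below $u$, the *hybrid score* $H(u,v)$ is $S(u)$ plus the sum of $Y$ from $u$ to $v$. It can be computed from $S(u)$ and $M_q$.

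Since $E\sum_xe^{X(x)}=1$, we can define a random pair $(\xi,\eta)$ by

$$E F(\xi,\eta)=E\sum_xe^{X(x)}F(X(x),Y(x)).$$

The choice of $\lambda$ gives $E\xi=0$. Put $\sigma^2=E\xi^2>0$ and $\kappa=\pi^2\sigma^2/2$.

**Definition 2.2.** The *divergence* of the approximation model is

$$\Delta=-E\eta=E\sum_x\big(X(x)e^{X(x)}-Y(x)e^{Y(x)}\big).$$

By the strict conditional Jensen inequality, $\Delta>0$.

### 2.3 Asynchronous Speculation

Write $L=\log w$ and $\zeta_t=\log\sum_{v\in B_t}e^{S(v)}$. The algorithm has parameters $a,T,\varepsilon>0$ and works in windows of $K=\lfloor TL^3\rfloor$ steps. For the window starting at depth $t$, define the *floor*

$$y_s=\zeta_t-\frac{\kappa s}{L^2}-(1+\varepsilon)L\qquad(s\ge0).$$

A node $v$ at depth $t+s$ has *height* $(S(v)-y_s)/L$. A *lineage* is a path $v_0,\dots,v_s$ down the tree with $v_0\in B_t$. We call a lineage, and its last node, *live* if all its heights lie in $[0,1+2\varepsilon]$.

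**Algorithm 1** SpeculativeBeamWindow

> **Inputs:** $M_p$, $M_q$, and $B_t$ with its scores.
>
> Repeat until $B_{t+K}$ is known, selecting only nodes of depth less than $t+K$:
>
> 1. For each unevaluated live node $u$ whose parent is evaluated, let $t+i$ be its depth. Select $u$ and grow a draft tree from it, adding a child $v$ whenever $H(u,v)\ge y_i-aL$.
> 2. Select any remaining unevaluated members of the deepest beam known so far.
> 3. Run $M_p$ on the selected nodes in parallel and store the results.
> 4. Advance beam search as far as the stored results allow.

The first window is run by standard beam search. Step 4 uses only true scores, so the decoder is exact. Step 2 ensures that each call advances at least one step. Step 1 lets a hypothesis run ahead long before we know whether it belongs to the beam.

## 3 Analysis

Asymptotic notation refers to $w\to\infty$ with the law and all parameters fixed. An event holds *with high probability* (w.h.p.) if it fails with probability at most $w^{-c}$ for large $w$, where $c>0$ does not depend on $t$. This property survives intersections of $L^{O(1)}$ events with a common $c$. Let $\mathcal F_t$ be generated by the labels at depths less than $t$. It determines $B_t$ and its scores.

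### 3.1 Locating the Beam

Let $(\xi_j,\eta_j)$ be i.i.d. copies of $(\xi,\eta)$, which we call *the walk*. Induction on $s$ gives the standard many-to-one identity. For a nonnegative function $F$ of the pairs $(X,Y)$ on a path from $u$ to $v$,

$$E\sum_{v\text{ is }s\text{ levels below }u}e^{S(v)-S(u)}F=E F\big((\xi_j,\eta_j)_{j\le s}\big).\tag{1}$$

Consequently, given $\mathcal F_t$, the expected number of $s$-step lineages that have a property $\mathcal A$ and end with score at least $y$ is at most

$$e^{\zeta_t-y}\max_{u\in B_t}P(\text{the walk started at }S(u)\text{ has property }\mathcal A).\tag{2}$$

Let $\Lambda_\rho(f)$ be the largest Dirichlet eigenvalue of $\frac{\sigma^2}{2}\frac{d^2}{dx^2}+f$ on $[0,\rho]$, for continuous $f$. It is continuous in $\rho$, and $\Lambda_\rho(0)=-\kappa/\rho^2$. For $\rho=1$ and $f=0$ the eigenfunction is $\sqrt2\sin(\pi x)$, so first-order perturbation gives

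$$\Lambda_1(\mu f)=-\kappa+\mu\int_0^12\sin^2(\pi x)f(x)\,dx+O(\mu^2)\qquad(\mu\to0).\tag{3}$$

**Lemma 3.1.** *Fix $\rho,T>0$, a real $d$, and a continuous $f$. Let $U_j=x+(\xi_1+\dots+\xi_j)/L+dj/L^3$, and let $\mathcal E_s$ be the event that $U_0,\dots,U_s\in[0,\rho]$.*

*(a) Uniformly in $x$ and $s\le TL^3$,*

$$E\Big[\exp\Big(L^{-2}\sum_{j\le s}f(U_j)\Big);\mathcal E_s\Big]\le\exp\big(\Lambda_\rho(f)s/L^2+o(L)\big).$$

*(b) Fix a nonempty open interval $J\subseteq(0,\rho)$. Uniformly for $x$ in a compact subset of $(0,\rho)$ and $L^2\le s\le TL^3$,*

$$P(\mathcal E_s,\ U_s\in J)\ge\exp\big(-\kappa s/(\rho L)^2-o(L)\big).$$

**Lemma 3.2.** *Fix $T,\varepsilon>0$ and let $t\ge2L^2$. W.h.p., for every $0\le s\le K$, the beam $B_{t+s}$ has $w$ members, all of them live.*

The proofs are in Appendices A.1 and A.2.

### 3.2 Number of Calls

The calls of a decoder cut each lineage into intervals. The following lemma counts these intervals from both sides.

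**Lemma 3.3.** *For $a,\delta>0$ there are $T_0,\varepsilon_0>0$ such that the following holds w.h.p. whenever $T\ge T_0$ and $\varepsilon\le\varepsilon_0$. Take any live lineage $v_0,\dots,v_s$ with $s<K$, and any partition of $\{0,\dots,s\}$ into intervals.*

*(i) If $H(v_i,v_{j+1})<y_i-aL$ for every interval $[i,j]$ except the last, there are at most $(I(a)+2\delta)\Delta K/L$ intervals.*

*(ii) If $s=K-1$ and $H(v_i,v_j)\ge y_j-aL$ for every interval $[i,j]$, there are at least $(I(a)-2\delta)\Delta K/L$ intervals.*

*Proof.* Let $h_j$ be the height of $v_j$, and let $f(x)=1/(x+a)$. We first show that w.h.p. all these lineages satisfy

$$\Big|\sum_{j\le s}\big(f(h_j)-I(a)\big)\Big|\le\delta K.\tag{4}$$

By (3), there is $\mu>0$ with $\Lambda_1(\pm\mu(f-I(a)))<-\kappa+\mu\delta/2$. Choose $\varepsilon_0\le1$ so that the same holds for $\Lambda_{1+2\varepsilon}$ when $\varepsilon\le\varepsilon_0$. Apply (2), the exponential Markov inequality, and Lemma 3.1(a). The expected number of live $s$-step lineages violating (4) is at most

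$$\exp\Big((1+\varepsilon)L+\frac{\kappa s}{L^2}-\frac{\mu\delta K}{L^2}+\Big(-\kappa+\frac{\mu\delta}2\Big)\frac{s}{L^2}+o(L)\Big)\le w^{2-\mu\delta T/2+o(1)}.$$

Taking $T_0=6/(\mu\delta)$ and summing over $s$ proves (4).

Next, group the edges of a lineage into consecutive *cells* of $\lceil\sqrt L\rceil$ edges. Call a complete cell *irregular* if the sum of $X$ or of $Y+\Delta$ over it exceeds $L^{1/3}$ in absolute value. For the walk, cells are independent, and by Hoeffding's inequality each is irregular with probability at most $4e^{-cL^{1/6}}$. The probability of more than $L^{3/2}$ irregular cells is therefore at most

$$\big(4Ke^{-cL^{1/6}}\big)^{L^{3/2}}\le e^{-L^{3/2}}.$$

The prefactor in (2) is $e^{O(L)}$. Thus w.h.p. every live lineage has at most $L^{3/2}$ irregular cells.

The rest is deterministic. Consider an interval $[i,j]$ with $m$ nodes that wholly contains $r$ irregular cells. For $i\le l\le\min(j+1,s)$,

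$$|S(v_l)-S(v_i)|+|H(v_i,v_l)-S(v_i)+\Delta(l-i)|=O\big((l-i)L^{-1/6}+(r+1)\sqrt L\big).\tag{5}$$

Give the interval the cost $\phi=\frac\Delta L\sum_{l=i}^jf(h_l)$.

In case (i), take an interval other than the last with $r=0$. By (5), $m\ge(1-o(1))(h_i+a)L/\Delta$, and that many initial nodes have height $h_i+o(1)$. Hence $\phi\ge1-o(1)$. The number of intervals is at most $(1+o(1))\sum\phi+L^{3/2}+1$.

In case (ii), (5) and $y_i-y_j\le\kappa m/L^2$ give

$$(1-o(1))\Delta m\le(h_i+a)L+O\big((r+1)\sqrt L\big).$$

If $r=0$, all heights in the interval are $h_i+o(1)$, so $\phi\le1+o(1)$. If $r\ge1$, then $\phi\le\Delta m/(aL)=O(r)$. The number of intervals is at least $(1-o(1))\sum\phi-O(L^{3/2})$.

Both claims now follow from (4), because $K/L$ has order $L^2$. ∎

**Theorem 3.4.** *With $T$ and $\varepsilon$ as in Lemma 3.3, the speedup of Algorithm 1 is at least $(1-o(1))L/\big(\Delta(I(a)+2\delta)\big)$.*

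*Proof.* A window ends once $B_t,\dots,B_{t+K-1}$ are evaluated. W.h.p. all their lineages are live, by Lemma 3.2. Along such a lineage, every call starts at the first unevaluated node $v_i$ and continues until the hybrid score falls below $y_i-aL$. Lemma 3.3(i) bounds the number of calls for all these lineages at once. On the exceptional event there are at most $K$ calls, which adds $o(1)$ to the expectation. ∎

### 3.3 Number of Arithmetic Operations

**Theorem 3.5.** *The operations factor of Algorithm 1 is at most $w^{a+\varepsilon+4\kappa T\varepsilon+o(1)}$.*

*Proof.* Fix $0\le i\le j<K$ and a node $u$ at depth $t+i$. We have $E\sum_xe^{Y(x)}=1$, and the labels in the subtree of $u$ are independent of $\mathcal F_{t+i}$. So, given $\mathcal F_{t+i}$, the expected number of nodes $v$ at depth $t+j$ with $H(u,v)\ge y_i-aL$ is at most $w^ae^{S(u)-y_i}$.

By (1) and Lemma 3.1(a), the sum of these bounds over live $u$ has expectation at most

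$$w^a\exp\Big((1+\varepsilon)L+\frac{\kappa i}{L^2}\big(1-(1+2\varepsilon)^{-2}\big)+o(L)\Big)\le w^{1+a+\varepsilon+4\kappa T\varepsilon+o(1)}.$$

There are at most $K^2=w^{o(1)}$ pairs $(i,j)$. Step 2 adds at most $wK$ nodes per window. ∎

### 3.4 The Optimal Speedup

**Theorem 3.6.** *For every fixed $a>0$, the supremum of the speedups of exact decoders with operations factor at most $w^a$ is*

$$(1+o(1))\frac{\log w}{\Delta\,I(a)}.$$

*Proof.* For achievability, run Algorithm 1 with a parameter $a'\in(0,a)$. Given $\delta$, choose $T$ from Lemma 3.3, and then choose $\varepsilon\le\varepsilon_0$ with $\varepsilon(1+4\kappa T)<a-a'$. Apply Theorems 3.4 and 3.5, and let $a'\to a$ and $\delta\to0$.

For the converse, take any exact decoder within the budget. Add a final round that evaluates any missing ancestors of the best member of $B_n$. This costs at most one call and $n$ nodes, so $EW_n\le2w^{1+a}n$ for large $n$.

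Fix $\nu,\delta\in(0,1)$. Choose $T\ge1/(\kappa\nu)$ and $\varepsilon$ so that Lemma 3.3 applies with $a+2\nu$ in place of $a$. For the analysis only, consider the windows starting at $t=K,2K,\dots$ with $t+2K\le n$.

*Survival is unlikely.* Let $v$ have depth $t+j$, with $0\le j<K$. Say that $v$ *survives* if some downward path of $K$ steps from $v$ has only nonnegative heights. We claim that

$$P(v\text{ survives}\mid\mathcal F_{t+j})\le e^{S(v)-y_j}\,w^{-(1-\nu)+o(1)}.\tag{6}$$

This is trivial unless the height of $v$ lies in $[0,1-\nu]$. In that case a surviving path either first leaves this interval upward at some step $s\le K$, or stays in it throughout. By (1) and Lemma 3.1(a), the expected number of first upward exits at step $s$ is at most

$$\exp\Big(S(v)-y_{j+s}-(1-\nu)L-\frac{\kappa(s-1)}{(1-\nu)^2L^2}+o(L)\Big)\le e^{S(v)-y_j}w^{-(1-\nu)+o(1)}.$$

The expected number of paths that stay is at most

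$$\exp\Big(S(v)-y_{j+K}-\frac{\kappa K}{(1-\nu)^2L^2}+o(L)\Big)\le e^{S(v)-y_j}w^{-2\kappa\nu T+o(1)}.$$

Since $\kappa\nu T\ge1$, summing proves (6).

*Guesses far below the floor do not help.* Suppose the decoder selects $v$. Let $u$ be its shallowest ancestor of depth at least $t$ that is selected in the same round, possibly $v$ itself. Call $v$ *reckless* if

$$H(u,v)<y_j-(a+2\nu)L.$$

Condition on $\mathcal F_t$, on the decoder's random bits, and on everything it saw before selecting $v$. This information determines $S(u)$ and whether $v$ is reckless. The decoder's choices depend only on revealed data. Hence the pending target distributions on the path from $u$ to $v$ are still independent, each with its conditional law given $q$. The labels in the subtree of $v$ are independent of them and have their original law.

In particular, $e^{S(v)}$ has conditional mean $e^{H(u,v)}$. By (6), a reckless node survives with conditional probability at most $w^{-1-a-\nu+o(1)}$. Summing over all selections, the expected number of surviving reckless nodes is at most $nw^{-\nu+o(1)}=o(n/K)$.

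*Counting calls.* Follow the ancestors of the best member of $B_n$. By Lemma 3.2 with $2T$ in place of $T$, in any given window they w.h.p. form a live lineage whose nodes all survive. So, outside an expected $o(1)$ fraction of the windows, this lineage is live, has no reckless node, and obeys Lemma 3.3.

The round in which a node is selected is nondecreasing along the lineage, so the rounds partition it into intervals. Lemma 3.3(ii) applies with $a+2\nu$. At most one round is shared across each window boundary, which gives, for large $n$,

$$EN_n\ge(1-o(1))\frac nK\Big(\big(I(a+2\nu)-2\delta\big)\frac{\Delta K}{L}-1\Big).$$

Let $\nu,\delta\to0$. ∎

**Corollary 3.7.** *The best speedup attainable with operations factor $w^{o(1)}$ is $(1+o(1))\log w/(\Delta I(0))$, where*

$$I(0)=\int_0^{2\pi}\frac{1-\cos x}{x}\,dx=2.437\ldots$$

*Proof.* By monotone convergence, $I(a)\to I(0)$ as $a\to0$. For achievability, let $a$ tend to zero slowly enough with $w$. For the converse, apply Theorem 3.6 with each fixed $a>0$. ∎

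### 3.5 Comparison with Whole-Beam Verification

A *lockstep* decoder starts each round from its latest beam $B_t$. It selects a set $D_t$ of members of $B_t$ and their descendants, determined by $\mathcal F_t$ and the distributions $q_v$. It advances to the first beam not contained in $D_t$ and discards the rest of the round.

The scheme of Leviathan et al. has this form. Its sets $D_t$ all have the same size once the beam is full. For draft depth $w^{o(1)}$, an operations factor of $w^a$ therefore forces $|D_t|\le w^{1+a+o(1)}$.

**Theorem 3.8.** *Let $a\ge0$. A lockstep decoder that selects at most $w^{1+a+o(1)}$ nodes on $w^{o(1)}$ levels per round has speedup at most $(a+o(1))L/\Delta$.*

*Proof.* Fix $\delta>0$. Let $\gamma=\lceil(a+2\delta)L/\Delta\rceil$ and $y=\zeta_t-(1+2\varepsilon)L$. For $t\ge2L^2$, Lemma 3.2 shows that w.h.p. $B_{t+\gamma}$ has $w$ members, each with score at least $y$.

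Take $v\in D_t$ at depth $t+\gamma$ with $S(v)\ge y$, and let $u\in B_t$ be its ancestor. At least one of the following holds.

1. $S(v)\ge y+3\varepsilon L$. By (2), the expected number of such nodes is at most $w^{1-\varepsilon}$.
2. $S(v)-H(u,v)<\Delta\gamma-\delta L$. Since $E(\xi-\eta)=\Delta$, (2) and Hoeffding's inequality bound the expected number by $w^{1+2\varepsilon-c}$, with $c>0$ independent of $\varepsilon$.
3. $H(u,v)\le y+(3\varepsilon-\delta-a)L$. Given $\mathcal F_t$ and all the distributions $q$, Markov's inequality gives $P(S(v)\ge y)\le e^{H(u,v)-y}$. The expected number is at most $w^{1+3\varepsilon-\delta+o(1)}$.

For small $\varepsilon$, there are w.h.p. fewer than $w$ such nodes, so $B_{t+\gamma}\not\subseteq D_t$. Finally,

$$n\le\gamma N_n+w^{o(1)}\,\#\{t<n:B_{t+\gamma}\subseteq D_t\}.$$

Taking expectations bounds the speedup by $(1+o(1))\gamma$. Let $\delta\to0$. ∎

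By Cauchy–Schwarz, the derivative of $1/I(a)$ is at least $1$. Thus $1/I(a)\ge a+0.41$. To match Algorithm 1, the lockstep scheme needs a further factor of at least $w^{0.41-o(1)}$ in operations.

**Table 1.** Asymptotic speedup, in units of $\log w/\Delta$.

| Operations factor | Lockstep, at most | Optimal |
|---|---|---|
| $w^{o(1)}$ | 0 | 0.41 |
| $w^{1/4}$ | 0.25 | 0.70 |
| $w^{1/2}$ | 0.50 | 0.97 |
| $w$ | 1.00 | 1.48 |

### 3.6 Without an Approximation Model

The factor $w^{o(1)}$ in Corollary 3.7 may be unbounded. If we only ask that the speedup tend to infinity, both the overhead and the approximation model can be removed.

**Theorem 3.9.** *There are exact decoders that never consult $M_q$, whose operations factor tends to $1$ and whose speedup tends to infinity as $w\to\infty$.*

These decoders predict the cutoffs for the next $\Theta(\log w)$ steps. They look ahead exhaustively from the best few hypotheses, and from the rare ones whose lineages have fallen behind. The proof is in Appendix A.3.

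## 4 Related work

The closest method is the beam search extension of Leviathan et al. (2023). Lin et al. (2024) use the same whole-beam verification for recommendation and train approximation models for it. They also study a relaxed rule that changes the output. Qin et al. (2024) treat beam *sampling*. We know of no earlier analysis of the optimal number of calls for exact beam search. Storing target outputs on a large draft tree and replaying the decoder on them, as in steps 3 and 4, is the approach of SpecExec (Svirschevski et al., 2024).

For sampling a single sequence, Pankratov and Alistarh (2025) use an i.i.d. token tree and the many-to-one identity to show that the speedup is logarithmic in the size of the draft tree. Pan (2026) gives related cross-entropy rates. There, a logarithmic speedup comes with nearly all evaluations wasted. Here the search already performs $w$ evaluations per step, and we show that this width itself supports a speedup.

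Beam search on a random tree is a branching random walk with selection, as noted for example by Legrand and Maillard (2024). The drift $-\kappa/L^2$ of our floor was predicted by Brunet and Derrida (1997) and proved by Bérard and Gouéré (2010), whose monotone coupling we use. The time scale $L^3$, the sine profile, and comparison with killed processes are established ideas (Berestycki et al., 2013; Maillard, 2016; Mallein, 2017). Lemma 3.2 adapts these ideas to give the polynomial error bound we need, and Lemma 3.1 is a variant of the estimate of Mogul'skii (1974). Pemantle (2009) studies the total number of queries needed to find a nearly optimal path in a branching random walk, without counting parallel rounds.

## 5 Discussion

The difficulty of speculating a wide beam comes from verifying it in lockstep. In the i.i.d. model, letting each hypothesis advance at its own rate gives a speedup that grows with the width, and a simple threshold on hybrid scores is asymptotically optimal.

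The results are theoretical, and we ran no experiments. They take the output length to infinity before the width, use windows of order $\log^3w$, and ignore the time spent outside target calls. Real models are not i.i.d., and the law of their labels would have to be estimated. Table 1 should therefore not be read as a walltime prediction for small beams.

The optimal speedup at a *constant* operations factor greater than $1$ remains open. It tends to infinity by Theorem 3.9 and is $O(\log w)$ by Corollary 3.7. It would also be interesting to extend the method to particle filters, where few lineages survive as well.

## A Appendix

### A.1 A Walk in a Strip

We prove Lemma 3.1. For (b), shrink $J$ and enlarge the compact set of starting points so that it contains $J$.

Let $Z$ be Brownian motion with variance parameter $\sigma^2$, and let $\mathcal G_r$ be the event that it stays in $[0,\rho]$ until time $r$. The Feynman–Kac formula and the eigenfunction expansion give a constant $C$ such that, for all $r\ge1$,

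$$E_x\Big[e^{\int_0^rf(Z)};\mathcal G_r\Big]\le Ce^{\Lambda_\rho(f)r},\qquad P_x(\mathcal G_r,\ Z_r\in J)\ge C^{-1}e^{-\kappa r/\rho^2}.$$

The first bound holds for all $x$, and the second on the compact set.

Fix $R\ge1$. On the time scale $L^2$, the drift of $U$ vanishes. By Donsker's theorem and compactness, for large $L$ both bounds hold for $U$ over $rL^2$ steps, with $2C$ in place of $C$, uniformly in the starting point and in $r\in[1,R+2]$.

If $s\ge L^2$, cut the $s$ steps into at most $TL/R+1$ blocks with lengths in $[L^2,(R+2)L^2]$. The Markov property gives (a) and (b) with an error of at most $(TL/R+1)\log(2C)+O(1)$ in the exponent. Since $R$ is arbitrary, the error is $o(L)$. For $s<L^2$, (a) is trivial. ∎

### A.2 The Beam Stays Live

We prove Lemma 3.2. Let $\theta_t$ be the lowest score in $B_t$, and put $\ell_s=\zeta_t-\kappa s/L^2$. We first show that for every $t\ge0$, conditionally on $\mathcal F_t$ and uniformly in $B_t$, w.h.p.

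$$|B_{t+s}|=w\ \text{ and }\ \theta_{t+s}\ge\ell_s-(1+\varepsilon)L\qquad(2L^2\le s\le TL^3),\tag{7}$$

$$\zeta_{t+s}\le\ell_s+\varepsilon L\qquad(0\le s\le TL^3).\tag{8}$$

Shift the scores so that $\zeta_t=0$.

**Proof of (7).** Fix a small $\nu>0$ and let $g=\lceil2\nu L/\log V\rceil$. We use a deterministic growth property: if a beam has $m$ members with score at least $y$, then $g$ steps later it has at least $\min(w,mV^g)$ members with score at least $y-bg$.

Since $\sum_{i\le w}1/i\le1+L$, there is an $i$ for which the $i$-th best score in $B_t$ is at least $-\log(i(1+L))$. Let $m$ be the integer in $[w^{2\nu},w^{1-2\nu}]$ closest to $i$. Then $m\le\min(w,iV^g)$ and $i\le2w^{2\nu}m$. So $B_{t+g}$ has $m$ members with score at least $z_0-\log m$, where $z_0=-(3+2b/\log V)\nu L$.

Start an auxiliary branching random walk with $m$ particles at $z_0-\log m$. Each particle has $V$ children, displaced by an independent copy of $(X(x))_x$. At step $s$, kill the particles outside

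$$[z_s-(1-\nu)L,\ z_s-\nu L],\qquad z_s=z_0-\frac{\kappa s}{(1-2\nu)^2L^2}.$$

Let $A_s$ be the number of remaining particles. Apply (1) and Lemma 3.1 with $\rho=1-2\nu$ and $J=(0,\nu/4)$. The starting point lies in $[\nu,1-3\nu]$. For $s\le TL^3$ we obtain

$$EA_s\le w^{1-\nu+o(1)},\qquad\text{and}\qquad EA_s\ge w^{1-5\nu/4-o(1)}\ \text{ if }s\ge L^2.$$

The same upper estimate shows that any one remaining particle has at most $D=w^{1-2\nu+o(1)}$ expected descendants at any given later step.

Now reveal the generations one at a time. The increment of the Doob martingale of $A_s$ is a sum of conditionally independent centered terms, one per current particle. Before centering, each term lies in $[0,VD]$, and their means sum to the current conditional mean of $A_s$. Therefore $\operatorname{Var}A_s\le sVD\cdot EA_s$. For $s\ge L^2$ this is at most $w^{-3\nu/4+o(1)}(EA_s)^2$.

By Markov's and Chebyshev's inequalities, w.h.p. $A_s\le w$ for all $s\le TL^3$, and $A_s\ge w^{1-2\nu}$ for $L^2\le s\le TL^3$.

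Couple the two processes by giving the $k$-th best particle at step $s$ the displacements of the $k$-th best member of $B_{t+g+s}$. If the number of particles ever exceeds $w$, continue independently. Until then, induction shows that the $k$-th best beam member exists and scores at least as high as the $k$-th best particle.

Using the growth property again, w.h.p. the beam $B_{t+2g+s}$ is full and $\theta_{t+2g+s}\ge z_s-L-bg$ for $L^2\le s\le TL^3$. This bound is at least $\ell_{s+2g}-L-O(\nu(1+T)L)$. Choosing $\nu$ small proves (7).

**Proof of (8).** Suppose first that $T=1/(8\kappa)$. Call an $s$-step lineage *confined* if its heights at all steps $j$ with $2L^2\le j<s$ lie in $[0,1+2\varepsilon]$. Let $Q_s$ be the sum of $e^{S(v_s)}$ over confined lineages. By (1) and Lemma 3.1(a),

$$EQ_s\le\exp\Big(-\frac{\kappa s}{(1+2\varepsilon)^2L^2}+o(L)\Big)\le\exp\big(\ell_s+\varepsilon L/2+o(L)\big).$$

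So w.h.p. $Q_s\le e^{\ell_s+\varepsilon L}$ for all $s\le TL^3$. Assume this event and (7). If (8) holds before step $s$, then every lineage ending in $B_{t+s}$ is confined. Hence $e^{\zeta_{t+s}}\le Q_s$, and (8) follows by induction.

For general $T$, apply this case on a bounded number of consecutive stretches, dividing $\varepsilon$ by their number.

**Conclusion.** For $t\ge2L^2$, apply (7) and (8) from depth $t-\lceil2L^2\rceil$, with parameters $T+1$ and $\varepsilon/2$. The beam $B_t$ is then full, so $\zeta_t\ge\theta_t+L$. Consequently the line $\ell$ drawn from the earlier depth passes within $\varepsilon L/2$ of $\zeta_t$ at depth $t$. Replacing it by the parallel line through $\zeta_t$ places every score in $B_{t+s}$ within $[\ell_s-(1+\varepsilon)L,\ \ell_s+\varepsilon L]$, for $0\le s\le K$. ∎

### A.3 Speculation with Vanishing Overhead

We prove Theorem 3.9. Fix an integer $k\ge1$ and $\delta\in(0,1)$. It suffices to achieve speedup at least $k/5$ and operations factor at most $1+\delta$ for all large $w$. Set

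$$\nu=\tfrac12\delta V^{-k},\qquad c_0=\frac1{10\log(4V)},\qquad K=\lfloor c_0L\rfloor,\qquad e_s=(4V)^sw^{-1/5}.$$

In this subsection windows have this shorter length $K$, and $e_s\le w^{-1/10}$ for $s\le K$. Use standard beam search until depth $\lceil2L^2\rceil$.

**Predicting the cutoffs.** For a window starting at $t$, let $C_0=B_t$, and let $C_s$ consist of the children of $C_{s-1}$ with score at least $z_s$. Choose the $\mathcal F_t$-measurable numbers $z_1,\dots,z_K$ successively so that

$$E\big[\,|C_s|\mid\mathcal F_t\big]=(1+e_s)w.$$

This is possible because the scores have no atoms and $V\ge2$. Similarly, choose $z_s'>z_s$ so that the expected number of members of $C_s$ with score at least $z'_s$ is $\nu w$. Call those members *leaders*. All these cutoffs depend only on the law and on the scores in $B_t$.

Given $\mathcal F_t$, the size $|C_s|$ is a sum of $w$ independent terms in $[0,w^{1/10}]$, so its variance is at most $2w^{11/10}$. By Chebyshev's inequality, w.h.p.

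$$(1+e_s/2)w\le|C_s|\le(1+2e_s)w\qquad(1\le s\le K).$$

On this event, $B_{t+s}\subseteq C_s$ for all $s\le K$. Indeed, if the inclusion holds at $s$, at most $2Ve_sw=e_{s+1}w/2$ members of $C_{s+1}$ have a parent outside the beam. So at least $w$ children of the beam have score at least $z_{s+1}$.

On the same event, $z_{s+1}\ge\theta_{t+s}-b$, since otherwise $|C_{s+1}|\ge Vw$. Also, (2) always gives $z_s\le\zeta_t-L$. By Lemma 3.2, for any fixed $\varepsilon\in(0,c_0)$, w.h.p.

$$\zeta_t-(1+\varepsilon)L\le z_s\le\zeta_t-L\qquad(1\le s\le K).\tag{9}$$

The decoder checks (9) at the start of the window and uses standard beam search if it fails. From now on, condition on an $\mathcal F_t$ for which (9) holds.

**Most lineages consist mostly of leaders.** Let $g=\lceil\log_V(2/\nu)\rceil$. If in expectation $m$ members of $C_s$ have score at least $y$, then in expectation at least $\min(Vm,w)$ members of $C_{s+1}$ have score at least $y-b$.

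Starting from the leaders in $C_s$, it follows that in expectation at least $2w$ children of $C_{s+g-1}$ have score at least $z_s'-bg$. Hence $z_{s+g}\ge z'_s-bg$. Telescoping and using (9) gives

$$\sum_{s=1}^{K-g}(z_s'-z_s)\le bgK+g\varepsilon L\le(b+1)gK.$$

Thus all but $K/k+g$ of the bands $[z_s,z'_s)$ have width at most $G=(b+1)gk$. Call these bands *narrow*.

By the central limit theorem, there is a constant $m$ such that $\xi_1+\dots+\xi_m$ falls in any given interval of length $G$ with probability at most $1/(2k)$. So, given its past up to step $s-m$, the walk visits a narrow band at step $s$ with probability at most $1/(2k)$. Apply Azuma's inequality to each residue class modulo $m$. The probability of at least $K/k$ such visits is at most $w^{-c_1}$, where $c_1>0$ does not depend on $\varepsilon$. Take $\varepsilon<c_1$.

Call a member of $C_s$ a *straggler* if its lineage contains more than $3K/k$ non-leaders. For large $w$, such a lineage makes at least $K/k$ visits to narrow bands. By (2) and (9), the expected number of stragglers in $C_s$ is at most $w^{1+\varepsilon-c_1}=o(w)$.

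**The decoder.** Replace step 1 of Algorithm 1 as follows. Select every unevaluated member of $C_0\cup\dots\cup C_{K-1}$ whose parent is evaluated. If it is a leader or a straggler, also select all its descendants in the window that are fewer than $k$ levels below it.

Consider any lineage within these sets. At most $3K/k$ calls start at a node that is neither a leader nor a straggler. Every other call evaluates $k$ of its nodes or finishes it. So w.h.p. the window takes at most $4K/k+1$ calls, and it always takes at most $K$. The speedup is therefore at least $k/5$ for large $w$.

Per level, the sets $C_s$ cost $(1+o(1))w$ expected evaluations, and the lookahead costs at most $V^k(\nu+o(1))w$. Step 2 and the fallback add nodes only on events of probability $o(1)$, and then at most $w$ per level. The operations factor is at most $1+\delta/2+o(1)$. ∎
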